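# Sharp Limits on the Label Robustness of the Wasserstein Distributionally Robust Multiclass SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much label uncertainty a linear classifier with $C$ classes and $P$ features can be certified against. The Wasserstein distributionally robust multiclass support vector machine (WDR-MSVM) of Ibrahim, Rozas and Gebraeel lets an adversary relabel a fraction $\alpha=\varepsilon/\kappa$ of the data. First, we prove that for $P\ge3$ it returns a trivial classifier on **every** balanced training set, however well separated, once $\alpha$ exceeds a universal constant times $C^{-2/(P-1)}$. This threshold is tight, and no permutation-invariant convex loss gives a nontrivial error certificate beyond it. For arbitrary class frequencies, we determine the best attainable certificate up to a universal rescaling of $\alpha$. We then find its exact asymptotic constant for many balanced classes, in terms of the optimal sphere packing density in $\mathbb R^{P-1}$. Finally, we show that giving up permutation invariance raises the threshold to order $C^{-1/(P-1)}$, and that no convex loss goes further.

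## 1 Introduction

Multiclass classifiers are often trained on data whose labels cannot all be trusted. Distributionally robust optimization (DRO) responds by minimizing the worst expected loss over a set of distributions near the empirical one. If the loss dominates the misclassification indicator, the optimal value is a *certificate*: it bounds the error under every distribution in the set.

Ibrahim, Rozas and Gebraeel [1] apply this approach to the Crammer-Singer (CS) loss. They use a Wasserstein ball of radius $\varepsilon$ in which changing a label costs $\kappa$, and they derive an exact convex reformulation. Label uncertainty is what distinguishes their model from a regularized SVM. Their experiments favor it over one-vs-all methods when the data are imbalanced and the classes outnumber the features.

In this paper, we ask how small the certificate can be when the training set and the loss are both chosen as favorably as possible. For the misclassification error itself there is no obstacle. If a linear classifier is correct within distance $\kappa$ of every sample, its worst-case error is at most $\alpha=\varepsilon/\kappa$, for any $C$ and $P$. Convex certificates behave very differently. Our contributions are the following.

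i. We determine the best certificate available from permutation-invariant convex losses (Theorem 1).
   1. We give an exact formula for it and show that the CS loss is optimal in this family.
   2. We show that the WDR-MSVM collapses on every training set with class frequencies $\pi$ beyond a threshold of order $\|\pi\|_{(P-1)/(P-3)}$, or $\|\pi\|_\infty$ if $P\le3$ (Corollary 1). The constants do not depend on $C$, $P$, $\pi$ or the feature norm.

ii. For fixed $P$ and many balanced classes, we compute the best certificate up to a factor $1+o(1)$ whenever $\alpha=o(C^{-2/(P-1)})$ (Theorem 2).

iii. We prove matching bounds for arbitrary convex losses, including losses chosen after seeing the data (Theorem 3).

The proofs are collected in Appendix A.

## 2 Related Work

The model in [1] extends the binary classifiers of [2], and the same transportation cost has since been used in federated multiclass learning [3]. The worst-case misclassification probability is studied directly in [4]. In [5] it is shown that a robust surrogate risk can prefer a hypothesis with large robust error. The classical negative results for convex losses under label noise [6, 7] construct particular bad distributions, and the inconsistency of the CS loss [8] requires that no label have a conditional majority. On the positive side, Nueve et al. [9] obtain calibration of low-dimensional surrogates under low noise from disjoint shrunken copies of a polytope. The proof of Theorem 3 uses such copies to obtain an impossibility result.

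A second line of work studies margins when weights and features lie on the Euclidean unit sphere. Jiang et al. [10] bound the best margin between orders $C^{-2/(P-1)}$ and $C^{-1/(P-1)}$, and [11] identifies the optimizers for $P+2\le C\le2P$. Label flipping leads to an affine-invariant margin, with no prescribed norm and no constraint on weights or features.

Our geometric tools come from polytope approximation. Adding a normal vector to a boundary point is the device of Bronshtein and Ivanov [12], and is a form of Minty's change of variables [13]. The theorem of Naszódi, Nazarov and Ryabogin [14] implies the equal-margin case of our Lemma 3(i). We need a summed version, which we prove directly. Sharp constants for approximating a fixed smooth body are classical [15]. In Lemma 4 the body varies with $C$ and need not be smooth, and we use generalized curvatures as in the theory of affine surface area [16].

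The negative results cited above concern selected instances. We know of no earlier result that determines the limit of label robustness over all training sets.

## 3 Problem Setup and Preliminaries

**Robust certificates.** Let $C,P\ge2$ and put $k=P-1$. A training set $\mathcal T=\{(\widehat x_n,\widehat y_n)\}_{n=1}^N\subset\mathbb R^P\times[C]$ has class frequencies $\pi_1,\dots,\pi_C>0$, and repeated samples are allowed. A matrix $M\in\mathbb R^{C\times P}$ predicts the largest coordinate of the score vector $u=Mx$.

**Definition 1.** A *certificate loss* is a function $\ell:\mathbb R^C\times[C]\to[0,\infty)$ that is convex in $u$ and satisfies $\ell(u,y)\ge1$ whenever $u_j>u_y$ for some $j$. It is *invariant* if it is unchanged when the same permutation is applied to the score coordinates and the label.

By continuity, $\ell(u,y)\ge1$ also holds when $u_j=u_y$ for some $j\ne y$. The CS loss
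$$\ell_{\rm CS}(u,y)=\Big(1+\max_{j\ne y}u_j-u_y\Big)_+$$
is an invariant certificate loss. So are the Weston-Watkins loss, the base-2 cross-entropy, and half the sum of the one-vs-all hinge losses.

Fix a norm $\|\cdot\|$ on $\mathbb R^P$ and $\varepsilon,\kappa\in(0,\infty)$, and put $\alpha=\varepsilon/\kappa$. Let $\mathcal A$ be the type-1 Wasserstein ball of radius $\varepsilon$ around the empirical distribution, for the cost $\|x-x'\|+\kappa\mathbf 1_{\{y\ne y'\}}$. Write
$$J_\ell(M;\mathcal T)=\sup_{\mathbb Q\in\mathcal A}\mathbb E^{\mathbb Q}[\ell(Mx,y)].$$
The WDR-MSVM minimizes $J_{\ell_{\rm CS}}$ over $M$. The next lemma isolates the label part of the duality in [1, 2].

**Lemma 1.** *For a certificate loss $\ell$, put*
$$\ell_n=\ell(M\widehat x_n,\widehat y_n),\qquad \bar\ell_n=\max_j\ell(M\widehat x_n,j),\qquad s_n(\tau)=\max\{\ell_n,\bar\ell_n-\tau\}.$$

*(i) There is $\tau\ge0$ such that $J_\ell(M;\mathcal T)\ge\alpha\tau+\frac1N\sum_ns_n(\tau)$.*

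*(ii) Let $t\mathcal T$ denote $\mathcal T$ with its features multiplied by $t$. If $\ell$ is Lipschitz in $u$ and $\tau>0$, then $J_\ell(M/t;t\mathcal T)\le\alpha\tau+\frac1N\sum_ns_n(\tau)$ for all large $t$.*

**Relative margins.** The effect of relabeling depends on how the margin compares with the full range of the scores.

**Definition 2.** For a score vector $u$ and a label $y$, let $m=u_y-\max_{j\ne y}u_j$ and $w=\max_ju_j-\min_ju_j$. The *relative margin* $r(u,y)$ is $m/w$ if $m>0$, and $0$ otherwise. We write $q=r/(1+r)$. The set of *margin profiles* is
$$\mathcal R_{C,P}=\big\{(r(Mx_c,c))_{c\in[C]}:\ M\in\mathbb R^{C\times P},\ x_1,\dots,x_C\in\mathbb R^P\big\}.$$

**Lemma 2.** *Every invariant certificate loss satisfies*
$$(1-q)\,\ell(u,y)+q\max_j\ell(u,j)\ge1,\qquad q=q(u,y).$$

We write $\|b\|_p=(\sum_c|b_c|^p)^{1/p}$ for all $p>0$. The Euclidean norm is $|\cdot|$, its unit ball in $\mathbb R^P$ is $B$, and $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. Let $\delta_k$ be the largest density of a packing of congruent balls in $\mathbb R^k$, and put
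$$\Lambda_P=\delta_k\,P\,\omega_P/\omega_k.$$

**Lemma 3.** *There is a universal constant $A$ for which the following hold.*

*(i) Every $r\in\mathcal R_{C,P}$ satisfies $\|r\|_{k/2}\le A$.*

*(ii) If $a_c\ge0$ and $\sum_ca_c^k=1$, some $r\in\mathcal R_{C,P}$ satisfies $r_c\ge a_c^2/4$ for all $c$.*

**Lemma 4.** *For fixed $P\ge2$ and $C\to\infty$,*
$$\sup_{r\in\mathcal R_{C,P}}\min_cr_c=(1+o(1))\,(\Lambda_P/C)^{2/k}.$$

## 4 Limits on Label Robustness

**Invariant losses.** Let $V(\pi,\alpha)$ be the infimum of $J_\ell(M;\mathcal T)$ over all training sets in $\mathbb R^P$ with frequencies $\pi$, all invariant certificate losses, and all $M$. Define
$$\Phi_p(\pi,\alpha)=\min_{b\in[0,1]^C}\Big\{\alpha\|b\|_p+\sum_c\pi_c(1-b_c)\Big\}.$$

**Theorem 1.** *The value $V(\pi,\alpha)$ is unchanged if only the CS loss is allowed. It equals*
$$V(\pi,\alpha)=\inf_{\tau\ge0,\ r\in\mathcal R_{C,P}}\Big\{\alpha\tau+\sum_c\pi_c(1-\tau q_c)_+\Big\},\qquad q_c=\frac{r_c}{1+r_c}.\tag{1}$$
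*Moreover,*
$$\Phi_{k/2}(\pi,\alpha/A)\le V(\pi,\alpha)\le\Phi_{k/2}(\pi,5\alpha).\tag{2}$$

For uniform $\pi$ and $p\ge1$, Hölder's inequality gives $\Phi_p=\min\{1,\alpha C^{1/p}\}$. Thus for $P\ge3$ the best balanced certificate has order $\min\{1,\alpha C^{2/(P-1)}\}$.

**Corollary 1.** *Let $\alpha_0=\|\pi\|_{(P-1)/(P-3)}$ for $P\ge4$, and $\alpha_0=\|\pi\|_\infty$ for $P\in\{2,3\}$.*

*(i) Suppose $\alpha>A\alpha_0$. On every training set with frequencies $\pi$, every invariant certificate is at least $1$. The matrix $M=0$ is optimal for the WDR-MSVM, and every optimal matrix ties all $C$ scores at every training sample.*

*(ii) If $\alpha<\alpha_0/5$, the WDR-MSVM has value below $1$ on some training set with frequencies $\pi$.*

**Remark 1.** If $\|\widehat x_n\|\le R$ for all $n$, then the bound $J_\ell\ge\Phi_{k/2}(\pi,\alpha/A)$ for invariant losses and Corollary 1(i) hold with $\alpha=\varepsilon/\min\{\kappa,2R\}$. This includes the regularized model of [1], where $\kappa=\infty$.

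**Remark 2.** An intercept is covered by replacing $P$ with $P+1$ in the lower bounds. They also apply to the kernel program of [1, Theorem 2], with $P$ replaced by the rank of the Gram matrix when that rank is at least two. Indeed, its scores are linear in the columns of that matrix, and its constraints imply Lemma 1(i) for its objective, with $\tau=\lambda\kappa$.

**The exact constant.** With many balanced classes, the gap between the constants in (2) can be closed.

**Theorem 2.** *Fix $P\ge2$ and let $\pi$ be uniform. If $C\to\infty$ and $\alpha C^{2/(P-1)}\to0$, then*
$$V(\pi,\alpha)=(1+o(1))\;\alpha\,(C/\Lambda_P)^{2/(P-1)}.$$

Finding this leading constant is therefore equivalent to finding the optimal sphere packing density in dimension $P-1$. For example, $\Lambda_2=3.141\ldots$ and $\Lambda_3=3.627\ldots$.

**Arbitrary convex losses.** A loss that is not invariant can demand different margins from different pairs of classes. Define $V^{\rm all}$ in the same way as $V$, but allow every certificate loss.

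**Theorem 3.** *For all $C,P\ge2$, all $\pi$ and all $\alpha>0$,*
$$\Phi_k(\pi,\alpha/128)\le V^{\rm all}(\pi,\alpha)\le\Phi_k(\pi,5\alpha).$$
*In particular, the best balanced certificate has order $\min\{1,\alpha C^{1/(P-1)}\}$.*

The upper bound uses a CS loss with pair-dependent margins. For balanced classes and $P\ge3$, this modification replaces the threshold by its square root, up to constants, and no other convex loss does better.

## 5 Examples

### 5.1 Example 1: A regular polygon

Let $C\ge4$ be even, and let $e_1,\dots,e_C$ be equally spaced unit vectors in the plane, with neighbors at distance $2h$. Place class $c$ at $\rho e_c$, with $\rho$ large, and use the Euclidean cost.

By convexity and dihedral symmetry, it suffices to consider matrices with rows $te_c$. Their relative margins are $h^2$ if $t>0$ and zero otherwise. Lemmas 1 and 2 then show that the WDR-MSVM has value exactly
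$$\min\{1,\ \alpha(1+h^{-2})\}.$$
The second term is attained with unit margin and $\tau=1+h^{-2}$.

Now take rows $e_c/\rho$ and the loss $\max_{j\ne c}\big(1-2(u_c-u_j)/|e_c-e_j|^2\big)_+$. At each sample this loss is zero for the true label and at most $1+h^{-1}$ for any label. By Lemma 1(ii), it certifies the error bound $\alpha(1+h^{-1})$.

For $C=100$ and $\alpha=0.1\%$, the zero matrix is optimal for the WDR-MSVM. The pair-dependent loss certifies an error of at most $3.3\%$ for the classifier with rows $e_c/\rho$. The true worst-case error of that classifier is $0.1\%$.

### 5.2 Example 2: Imbalanced classes

Fix $P$ and $\beta>0$. Let $\pi_c\propto1/c$ and $\alpha=C^{-\beta}$. As $C\to\infty$,
$$V\to(1-\beta k/2)_+,\qquad V^{\rm all}\to(1-\beta k)_+ .$$
To bound $\Phi_p$ from above, take $b$ to be the indicator of the $\min\{C,\lfloor(\alpha\log C)^{-p}\rfloor\}$ most frequent classes. For the lower bound, a minimizer has $\alpha\|b\|_p\le1$, so at most $(\alpha\eta)^{-p}$ of its entries exceed a fixed $\eta>0$. Summing the harmonic series and letting $\eta\to0$ gives $\Phi_p\to(1-\beta p)_+$. Constant factors in $\alpha$ do not affect this limit. Imbalance thus postpones collapse, but only by allowing the certificate to abandon the rare classes.

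## 6 Conclusions and Future Work

We determined how much label uncertainty the WDR-MSVM can certify against on the most favorable data, and how much any convex loss can add. For the CS loss, the classifier itself collapses beyond the threshold. For other losses, our bounds concern the certificate, and a minimizer may still classify well. The constant $A$ comes from Milman's theorem and is not optimized, so Corollary 1 makes no numerical prediction for the small values of $C$ tested in [1]. Finding the exact constant at the collapse threshold, where unequal margins matter, remains open.

## Appendix A: Proofs of Theoretical Results

We write $h_D$ for the support function of $D$ and $D^\circ$ for its polar. We use the following classical results for convex bodies in $\mathbb R^P$.

- **Milman** [17, Ch. 7]. There is a universal $L\ge1$ such that every origin-symmetric body has an invertible linear image $D$ for which $D$ and $D^\circ$ are each covered by at most $L^P$ translates of $B$.
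- **Blaschke-Santaló** [18]. If $D=-D$, then $\operatorname{vol}(D)\operatorname{vol}(D^\circ)\le\omega_P^2$.
- **Rogers-Shephard** [18]. $\operatorname{vol}(K-K)\le4^P\operatorname{vol}(K)$.
- **Alexandrov-Fenchel** [18]. The mixed volume of $P-j$ copies of $K$ and $j$ copies of $K'$ is log-concave in $j$.
- **Packing density.** In a fixed convex body $\Omega\subset\mathbb R^k$, the largest number of points at mutual distance at least $2s$ is $(\delta_k+o(1))\operatorname{vol}(\Omega)/(\omega_ks^k)$ as $s\to0$. By nearly isometric charts, the same holds on the unit sphere of $\mathbb R^P$, whose area is $P\omega_P$.

### A.1 Proof of Lemma 1

(i) Give a fraction $\theta_n\in[0,1]$ of the mass of sample $n$ a label attaining $\bar\ell_n$. The resulting distribution lies in $\mathcal A$ if $\frac1N\sum_n\theta_n\le\alpha$. Its risk is $\frac1N\sum_n[\ell_n+\theta_n(\bar\ell_n-\ell_n)]$. By linear programming duality, the maximum over such $\theta$ is $\min_{\tau\ge0}\{\alpha\tau+\frac1N\sum_ns_n(\tau)\}$.

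(ii) For large $t$, each function $x\mapsto\ell(Mx/t,y)$ is $(\tau/\kappa)$-Lipschitz. Hence
$$\ell(Mx/t,y)\le s_n(\tau)+\frac\tau\kappa\Big(\|x-t\widehat x_n\|+\kappa\mathbf 1_{\{y\ne\widehat y_n\}}\Big).$$
Integrate this inequality against an optimal coupling. ∎

### A.2 Proof of Lemma 2

If $m\le0$, then $q=0$ and $\ell(u,y)\ge1$. Otherwise $q=m/(m+w)$. Choose $j\ne y$ with $u_y-u_j=m$. Rearrange $u$ into a vector $u'$ whose smallest entry is in position $y$ and whose largest is in position $j$. Invariance gives $\ell(u',y)\le\max_i\ell(u,i)$.

The vector $\tilde u=(1-q)u+qu'$ satisfies $\tilde u_y-\tilde u_j=(1-q)m-qw=0$. Therefore
$$1\le\ell(\tilde u,y)\le(1-q)\ell(u,y)+q\,\ell(u',y).\qquad∎$$

### A.3 Proof of Lemma 3

(i) Let $v_c$ be the rows of $M$ and let $K$ be their convex hull. Translating all rows preserves score differences, so assume $0\in K$. Fix $\eta>0$ and put $D=K-K+\eta B$, which contains every $v_c$.

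Consider only indices with $r_c>0$. Rescale $x_c$ so that $h_D(x_c)=1$, and let $m_c\in(0,1]$ be the resulting margin. Then $x_c\in D^\circ$,
$$\langle v_c-v_j,x_c\rangle\ge m_c\qquad(j\ne c),$$
and $m_c\to r_c$ as $\eta\to0$.

Apply Milman's linear map to $D$ and the $v_c$, and its inverse transpose to the $x_c$. This preserves all inner products. For $v\in D$, the segment $[-v,v]$ is covered by at most $L^P$ unit balls, so $|v|\le L^P$. Since $h_D(x_c)=1$, it follows that $|x_c|\ge L^{-P}$.

For $c\ne j$ and $s,t\in[1,2]$, the inequality $|a+b|^2\ge4\langle a,b\rangle$ gives
$$|(v_c+tx_c)-(v_j+sx_j)|^2\ge4\langle v_c-v_j,\,tx_c-sx_j\rangle\ge4(m_c+m_j)>(\sqrt{m_c}+\sqrt{m_j})^2 .$$
Hence the right circular cylinders with axes $\{v_c+tx_c:1\le t\le2\}$ and radii $\sqrt{m_c}$ are disjoint. They lie in $D+2D^\circ+B$, which is covered by at most $L^{2P}$ translates of $4B$. Comparing volumes,
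$$L^{-P}\omega_k\sum_cm_c^{k/2}\le L^{2P}4^P\omega_P .$$
Since $\omega_P\le2\omega_k$ and $P\le2k$, we obtain $\|m\|_{k/2}\le4(4L^3)^4=:A$. Now let $\eta\to0$.

(ii) We first choose points $z_c$ in the closed unit ball of $\mathbb R^k$ such that
$$|z_c-z_j|\ge\max\{a_c,a_j\}\qquad(c\ne j).\tag{3}$$
Choose them greedily, in decreasing order of $a_c$. The open balls of radii $a_j$ around the earlier points have total volume at most $\omega_k$. They cannot cover the closed unit ball, since they would then cover a strictly larger ball. So the next point always exists.

Put $v_c=(2z_c,-|z_c|^2)$ and $x_c=(z_c,1)$. Then
$$\langle v_j,x_c\rangle=|z_c|^2-|z_c-z_j|^2.\tag{4}$$
At $x_c$ the margin is at least $a_c^2$ and the range of the scores is at most $4$. ∎

### A.4 Proof of Lemma 4

For the lower bound, choose $C$ unit vectors at mutual distance at least $2s$, where $Cs^k\to\Lambda_P$. Use them both as rows and as features. The margins are at least $2s^2$ and the ranges are at most $2$, so $r_c\ge s^2$.

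For the upper bound, consider a sequence of configurations with $C_i\to\infty$ classes and smallest relative margin $\gamma_i>0$. By Lemma 3(i), $C_i\gamma_i^{k/2}$ is bounded, so $\gamma_i\to0$. Pass to a subsequence along which $C_i\gamma_i^{k/2}$ converges. We must show that the limit is at most $\Lambda_P$, and we may assume it is positive.

**Step 1: A limiting measure.** Let $K_i$ be the convex hull of the rows. Every row is a vertex, so $\dim K_i\ge2$ for large $i$. If $\dim K_i<P$ infinitely often, Lemma 3(i) in that smaller dimension would make the limit zero. So we may assume $\dim K_i=P$.

Relative margins are preserved when an invertible affine map is applied to the rows and the inverse transpose of its linear part is applied to the features. By John's theorem we may therefore assume $B\subset K_i\subset PB$. After passing to a subsequence, $K_i$ converges to a convex body $K$ in Hausdorff distance.

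Let $g_i,g$ be the nearest-point maps onto $K_i,K$, and let $w_i,w$ be their width functions on the unit sphere. Then $g_i\to g$ locally uniformly, $w_i\to w$ uniformly, and $w\ge2$.

In configuration $i$, put $\nu_c=x_c/|x_c|$ and $z_c=v_c+\nu_c$. Since $\nu_c$ is an outer normal at $v_c$, we have $g_i(z_c)=v_c$. Also,
$$\langle v_c-v_j,\nu_c\rangle\ge\gamma_i\,w_i(\nu_c)\qquad(j\ne c).\tag{5}$$
Let $\mu_i$ give mass $\gamma_i^{k/2}$ to each $z_c$. Along a further subsequence, $\mu_i$ converges weakly to a measure $\mu$ on $\Sigma=\partial(K+B)$, and $\mu(\Sigma)=\lim C_i\gamma_i^{k/2}$.

The hypersurface $\Sigma$ has the Lipschitz unit normal $\nu(z)=z-g(z)$. At almost every point, $\nu$ has a tangential derivative $W$, which is symmetric, and $g$ has tangential derivative $I-W$. Both maps are monotone, so $0\preceq W\preceq I$.

**Step 2: A local packing.** Fix any $z_0\in\Sigma$. Put $\nu_0=\nu(z_0)$ and $w_0=w(\nu_0)$. Let $\Pi$ be the orthogonal projection onto $E=\nu_0^\perp$, and fix a symmetric positive definite map $S$ on $E$. Let $U_\rho$ be the open ball of radius $\rho$ about $z_0$. For $z_c\in U_\rho$, define
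$$\zeta_c=S\Pi(v_c-g(z_0))+S^{-1}\Pi\nu_c\in E.$$
Throughout, $\rho$ is small and $i$ is large depending on $\rho$. The map $z\mapsto z-g_i(z)$ is 1-Lipschitz, so $|\nu_c-\nu_0|\le2\rho$.

For two such indices $c\ne j$, write $\Delta v=v_c-v_j$ and $\Delta\nu=\nu_c-\nu_j$. We have $\langle\Delta v,\nu_c\rangle\ge0\ge\langle\Delta v,\nu_j\rangle$ and $\langle\Delta\nu,\nu_c+\nu_j\rangle=0$. Consequently,
$$|\langle\Delta v,\nu_0\rangle|\le2\rho|\Delta v|,\qquad|\langle\Delta\nu,\nu_0\rangle|\le2\rho|\Delta\nu|.$$
Put $a=S\Pi\Delta v$ and $b=S^{-1}\Pi\Delta\nu$, so that $a+b=\zeta_c-\zeta_j$. The last display gives $|\Delta v||\Delta\nu|=O_S(|a||b|)$. Hence, for some $\eta=O_S(\rho^2)$,
$$\langle\Delta v,\Delta\nu\rangle\le\langle a,b\rangle+\eta(|a|^2+|b|^2)=(1-2\eta)\langle a,b\rangle+\eta|a+b|^2\le\frac{1+2\eta}{4}|a+b|^2 .$$
By (5), the left side is at least $(2-O(\rho))\gamma_iw_0$. Therefore
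$$|\zeta_c-\zeta_j|\ge2(1-O_S(\rho))\sqrt{2\gamma_iw_0}.\tag{6}$$

**Step 3: The density of $\mu$.** First take $S=I$. Then $\zeta_c=\Pi(z_c-z_0)$ lies in a ball of radius $\rho$ in $E$. Apply the packing bound to (6), and use $\mu(U_\rho)\le\liminf_i\mu_i(U_\rho)$. This gives
$$\limsup_{\rho\to0}\rho^{-k}\mu(U_\rho)\le\delta_k(2w_0)^{-k/2}\le1$$
at every $z_0\in\Sigma$. Thus $\mu$ is absolutely continuous with respect to surface measure on $\Sigma$.

Now suppose $W$ exists at $z_0$, and take $S$ diagonal in an eigenbasis of $W$. Then $G=S(I-W)+S^{-1}W$ is positive definite. As $i\to\infty$, the pairs $(v_c,\nu_c)$ with $z_c\in U_\rho$ approach the set $\{(g(z),\nu(z)):z\in\Sigma\cap\overline{U_\rho}\}$ uniformly. For these $z$, differentiability gives
$$S\Pi(g(z)-g(z_0))+S^{-1}\Pi\nu(z)=G\Pi(z-z_0)+o(\rho).$$
So for large $i$, the points $\zeta_c$ lie in a fixed ellipsoid of volume $(1+o(1))\,\omega_k\rho^k\det G$, where $o(1)$ refers to $\rho\to0$. The packing bound now yields
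$$\limsup_{\rho\to0}\rho^{-k}\mu(U_\rho)\le\delta_k(2w_0)^{-k/2}\det G.$$

For $t\in[0,1]$ we have $\inf_{s>0}\{s(1-t)+t/s\}=2\sqrt{t(1-t)}$. Hence $\inf_S\det G=2^k\sqrt{\det W\det(I-W)}$. The area of $\Sigma\cap U_\rho$ is asymptotic to $\omega_k\rho^k$, so differentiation of measures gives
$$\mu(\Sigma)\le\frac{\delta_k2^{k/2}}{\omega_k}\int_\Sigma w(\nu)^{-k/2}\sqrt{\det W\det(I-W)}.\tag{7}$$

**Step 4: Bounding the integral.** Put $D=K-K$, so that $w=h_D$. Almost every direction exposes a single point of $K$, and almost every boundary point of $K$ has a single unit normal $\nu_K$. The area formula for the Lipschitz maps $\nu$ and $g$ therefore gives
$$\int_\Sigma w(\nu)^{-P}\det W=\int_{\partial B}h_D^{-P}=P\operatorname{vol}(D^\circ),$$
$$\int_\Sigma w(\nu)\det(I-W)=\int_{\partial K}h_D(\nu_K)=P(\beta_0+\beta_1).$$
Here $\beta_j$ is the mixed volume of $P-j$ copies of $K$ and $j$ copies of $-K$.

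The sequence $\beta_j$ is positive and log-concave, and $\beta_j=\beta_{P-j}$. Hence $\beta_0\le\beta_1\le\beta_j$ for $1\le j\le P-1$. It follows that
$$\operatorname{vol}(D)=\sum_j\binom Pj\beta_j\ge2\beta_0+(2^P-2)\beta_1\ge2^k(\beta_0+\beta_1).$$
Apply Cauchy-Schwarz to (7), and then Blaschke-Santaló:
$$\mu(\Sigma)\le\frac{\delta_kP}{\omega_k}\sqrt{\operatorname{vol}(D)\operatorname{vol}(D^\circ)}\le\Lambda_P.\qquad∎$$

### A.5 Proof of Theorem 1

Fix $\mathcal T$, $M$ and an invariant loss, and take $\tau$ from Lemma 1(i). For sample $n$, put $q=q(M\widehat x_n,\widehat y_n)$. Lemma 2 gives
$$s_n(\tau)\ge(1-q)\ell_n+q(\bar\ell_n-\tau)\ge1-\tau q,$$
and also $s_n(\tau)\ge0$. From each class, choose a sample with the largest relative margin. The resulting profile satisfies
$$J_\ell(M;\mathcal T)\ge\alpha\tau+\sum_c\pi_c(1-\tau q_c)_+.\tag{8}$$

Conversely, fix $\tau>0$ and a profile realized by $M,x_1,\dots,x_C$. If $q_c=0$, replace $x_c$ by $0$, where every label has CS loss $1$. Otherwise rescale $x_c$ so that its margin is $m=\min\{1,\tau q_c\}$. Its range $w$ then satisfies $m+w=m/q_c\le\tau$. Its CS loss is $1-m$, and its largest loss over all labels is $1+w\le1-m+\tau$.

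Place all samples of class $c$ at $x_c$. They have $s_n(\tau)=(1-\tau q_c)_+$. By Lemma 1(ii), a dilation of this training set has CS certificate at most the objective in (1). For $\tau=0$, use $M=0$. This proves (1) and the optimality of the CS loss.

For the lower bound in (2), put $b_c=\min\{1,\tau q_c\}$ in (8). Since $q_c\le r_c$, Lemma 3(i) gives $\tau\ge\|b\|_{k/2}/A$.

For the upper bound, take $b\in[0,1]^C$. The case $b=0$ is covered by $M=0$. Otherwise apply Lemma 3(ii) with $a_c^2=b_c/\|b\|_{k/2}$. Then $q_c\ge a_c^2/(4+a_c^2)\ge a_c^2/5$. The choice $\tau=5\|b\|_{k/2}$ gives $\tau q_c\ge b_c$, and (1) finishes the proof. ∎

### A.6 Proof of Corollary 1 and Remark 1

We have
$$\alpha_0=\max_{b\ge0,\ b\ne0}\frac{\langle\pi,b\rangle}{\|b\|_{k/2}}.$$
For $k\ge2$ this is Hölder duality. For $k=1$ it follows from $\|b\|_1\le\|b\|_{1/2}$, with equality at coordinate vectors. Part (ii) follows by scaling a maximizer into $[0,1]^C$ and using (2).

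For part (i), inequality (8) and Lemma 3(i) give $J_\ell\ge1+\tau(\alpha-A\alpha_0)\ge1$. The CS certificate at $M=0$ equals $1$, so $M=0$ is optimal and every optimal $M$ has $\tau=0$. Lemma 1(i) then gives $\frac1N\sum_n\bar\ell_n\le1$. For the CS loss, $\bar\ell_n$ is $1$ plus the range of $M\widehat x_n$. So all these ranges vanish.

For Remark 1, suppose $2R<\kappa$. Move mass from $(\widehat x_n,\widehat y_n)$ to $(-\widehat x_n,\widehat y_n)$, at cost at most $2R$ per unit. Lemma 1(i) then holds with $\alpha=\varepsilon/(2R)$ and
$$\bar\ell_n=\max\{\ell(u,y),\ell(-u,y)\},\qquad u=M\widehat x_n,\quad y=\widehat y_n.$$
Lemma 2 also holds with this quantity in place of $\max_j\ell(u,j)$. In its proof, obtain $u'$ from $-u$ by fixing position $y$ and moving the largest entry to position $j$. Then $\ell(u',y)=\ell(-u,y)$ and $u'_y-u'_j=-w$, as required. For the CS loss, the new $\bar\ell_n$ equals $1+\max_j|u_j-u_y|$. The rest of the argument is unchanged. ∎

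### A.7 Proof of Theorem 2

Take a nearly optimal profile from Lemma 4 and put $\tau=1/\min_cq_c$ in (1). This gives the upper bound, and in particular $V\to0$.

For the lower bound, note that $V>0$ by (2). Choose $(\tau,r)$ in (1) with objective at most $(1+1/C)V$, and fix $\eta\in(0,1)$. Since $\frac1C\sum_c(1-\tau q_c)_+\to0$, all but $o(C)$ classes satisfy $\tau r_c\ge\tau q_c\ge1-\eta$.

Delete the other classes. This cannot decrease the remaining relative margins. Lemma 4, applied to the remaining $(1-o(1))C$ classes, gives
$$\tau\ge(1-\eta-o(1))(C/\Lambda_P)^{2/k}.$$
Since $(1+1/C)V\ge\alpha\tau$ and $\eta$ is arbitrary, the result follows. ∎

### A.8 Proof of Theorem 3

**Lower bound.** Take $\tau$ from Lemma 1(i). In each class choose a sample $x_c$ minimizing $s_n(\tau)$, and put $b_c=(1-s_n(\tau))_+$ for that sample. Then $b\in[0,1]^C$ and
$$J_\ell\ge\alpha\tau+\sum_c\pi_c(1-b_c).$$
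It suffices to prove $\|b\|_k\le128\tau$. Let $\mathcal I=\{c:b_c>0\}$, which we may assume is nonempty, and write $f_j(x)=\ell(Mx,j)$.

Let $\Gamma_c$ be the open cone on which class $c$ has the strictly largest score. These cones are disjoint, and $\{f_c<1\}\subset\Gamma_c$. For $c\in\mathcal I$ and every $j$,
$$f_c(x_c)\le1-b_c,\qquad f_j(x_c)\le\tau+1-b_c.$$
The first inequality puts $x_c$ in $\Gamma_c$, so $f_j(x_c)\ge1$ for $j\ne c$. The second then gives $\tau\ge b_c$. By convexity it also gives $f_j<\tau+1$ on $X=\operatorname{conv}\{x_c:c\in\mathcal I\}$.

For $c\in\mathcal I$, put
$$t_c=\frac{b_c}{\tau+b_c}\ge\frac{b_c}{2\tau},\qquad H_c=(1-t_c)x_c+t_cX\subset X.$$
On $H_c$ we have $f_c<(1-t_c)(1-b_c)+t_c(\tau+1)=1$. Hence $H_c\subset\Gamma_c$.

If $1\le\dim X\le k$, comparing volumes in the affine hull of $X$ gives $\sum_ct_c^k\le\sum_ct_c^{\dim X}\le1$. If $\dim X=0$, then $\mathcal I$ has one element and the same bound holds.

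Suppose $\dim X=P$, and put $D=X-X$. Parametrize each ray from the origin by the norm whose unit ball is $D$. Since $H_c-H_c=t_cD$, a ray meeting $H_c$ meets it in an interval of length at most $t_c$. If $e$ is the far endpoint of that interval, the interval $[e,e+1]$ of the ray lies in $\Gamma_c\cap(X+D)$. The radial volume density is increasing, so integration in polar coordinates gives
$$t_c^P\operatorname{vol}(X)=\operatorname{vol}(H_c)\le t_c\operatorname{vol}\big(\Gamma_c\cap(X+D)\big).$$
The set $X+D$ lies in a translate of $2D$. Summing over $c$ and applying Rogers-Shephard gives $\sum_ct_c^k\le8^P$.

In all cases $\|t\|_k\le8^{P/k}\le64$, and hence $\|b\|_k\le128\tau$.

**Upper bound.** Fix $b\in[0,1]^C$. As before, we may assume $b\ne0$. Put $a_c=b_c/\|b\|_k$, and use the points and rows from (3) and (4). If $b_c=0$, let $\ell(\cdot,c)\equiv1$. Otherwise define
$$\ell(u,c)=\max_{j\ne c}\left(1-\frac{b_c\,(u_c-u_j)}{|z_c-z_j|^2}\right)_+ .$$
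This is a Lipschitz certificate loss, and $\ell(Mx_c,c)=1-b_c$ by (4). For $u=Mx_i$,
$$u_c-u_j=|z_c-z_j|^2+2\langle z_c-z_j,\,z_i-z_c\rangle\ge-4|z_c-z_j|.$$
By (3), it follows that $\ell(Mx_i,c)\le1+4\|b\|_k$ for all $i$ and $c$.

Place all samples of class $i$ at $x_i$, and take $\tau=5\|b\|_k$. Since $b_i\le\|b\|_k$, these samples have $s_n(\tau)=1-b_i$. Lemma 1(ii) gives
$$V^{\rm all}(\pi,\alpha)\le5\alpha\|b\|_k+\sum_c\pi_c(1-b_c).$$
Minimizing over $b$ completes the proof. ∎
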